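# A CONSTANT-METRIC ENERGY COSTS $M^{2/d}$ RETRIEVAL STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An associative memory can answer a corrupted query in one step, by jumping to the best-scoring pattern. Anonymous (2027) call a retrieval map *admissible* if it descends an energy by concave–convex steps in a constant metric, and the admissible map that they build is slow. We ask how much slowness admissibility itself forces. We store $M=e^{\alpha d}$ Gaussian patterns in $\mathbb R^d$ and replace a fraction $\rho$ of each query's coordinates by noise. As $d\to\infty$ and then $\alpha\to\infty$, the fastest admissible map takes $(1+o(1))\,2\rho\,M^{2/d}$ steps. The lower bound covers every energy and every constant metric, even when both are fitted to the patterns. It holds because $K$ admissible steps form an optimal transport up to a factor $K$. The matching energy rounds the corruption to ever coarser grids and uses two coordinates as a clock. For every coordinatewise corruption that preserves the law of the patterns, it reaches any load below the Shannon limit in a number of steps independent of $d$. In contrast, the order-statistic map of Anonymous (2027), at zero temperature, needs polynomially more steps than the optimum.

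## 1 INTRODUCTION

A continuous associative memory holds patterns $\xi_1,\dots,\xi_M\in\mathbb R^d$ and cleans a query $x$ by repeated use of a map $T$. In the modern Hopfield network, $T$ is the gradient of a convex function and descends an energy (Ramsauer et al., 2021). This network compares the query with the patterns by a dot product, which wastes information when some coordinates are intact and others are destroyed. The adaptive network of Wang et al. (2026) learns a score that can discount the destroyed coordinates.

Anonymous (2027) show that the adaptive network is not admissible, and they repair it by changing its gate and its readout. In their experiments the repaired map needs about thirty steps to approach the accuracy that the original reaches in one. They suggest slow contraction near the patterns as the cause, and they ask whether a preconditioner would help. This treats the delay as a property of one map. Earlier analyses of retrieval time and basins also fix the energy in advance (Komlós & Paturi, 1988; Lucibello & Mézard, 2024; Gaikwad, 2026). Two questions about the whole class remain. *How many steps must every admissible map take? Does some energy need no more?*

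We answer both at exponential load. Let $\sigma$ be the distance from a query to its own pattern. The nearest wrong pattern lies at distance about $M^{-1/d}$, which can be far smaller. Our main finding is that, for masked queries, the least number of steps is asymptotically the square of the ratio of these two distances (Table 1).

Table 1: Steps needed to retrieve from queries with mask fraction $\rho$, as $d\to\infty$ and then $M^{1/d}\to\infty$.

| Map | Admissible | Steps | From |
|---|---|---|---|
| Jump to the best pattern under a suitable score | no | $1$ | Lemma 1 |
| Fastest admissible map | yes | $(1+o(1))\,2\rho\,M^{2/d}$ | Corollary 2 |
| Order-statistic gradient readout, zero temperature | yes | at least $M^{(2-o(1))/((1-\rho)d)}$ | Proposition 1 |

**Contributions.**

1. We prove that every admissible map needs at least $\sigma^2M^{2/d}-2$ steps (Theorem 1). In one step, none has a higher capacity than the dot product with per-pattern offsets (Corollary 1).
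2. We construct an admissible map that reaches every load below the Shannon limit in boundedly many steps (Theorem 2). For masks it matches the lower bound, including the leading constant (Corollary 2).
3. We show that the order-statistic map at zero temperature misses the optimal exponent for every monotone gate (Proposition 1).

## 2 SETTING: CORRUPTED QUERIES AND WHAT "RETRIEVES IN $K$ STEPS" MEANS

**Patterns and queries.** Fix a *load* $\alpha>0$ and let $M=\lceil e^{\alpha d}\rceil$. The patterns are independent with law $N(0,\mathbf I/d)$. A *corruption* is a pair $(U,V)$ of standard normal variables with an arbitrary joint law, such that $\sigma^2:=\mathbb E(V-U)^2>0$. Note that $\sigma\le2$. A query $x$ for the pattern $\xi$ is drawn so that the pairs $(\sqrt d\,\xi_i,\sqrt d\,x_i)$ are independent copies of $(U,V)$.

The main example is the *mask* with fraction $\rho\in(0,1)$ and noise $\tau\in[0,1)$. With probability $\rho$, $V$ is drawn afresh. Otherwise $V=\sqrt{1-\tau^2}\,U+\tau U'$ for an independent standard normal $U'$. At $\tau=0$ we have $\sigma^2=2\rho$.

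> **Definition 1: Admissible map (Anonymous, 2027)**
>
> For a symmetric positive-definite matrix $G$, a map $T:\mathbb R^d\to\mathbb R^d$ is *$G$-admissible* if some convex $h:\mathbb R^d\to\mathbb R$ has $G\,T(x)\in\partial h(x)$ at all $x$. Its energy is $E(x)=\frac12\|x\|_G^2-h(x)$.

The class contains every preconditioned gradient step $x-G^{-1}\nabla E(x)$ with $\nabla^2E\preceq G$. Rescaling $G$ and $h$ together leaves $T$ unchanged, so we take $\operatorname{tr}G=d$.

> **Definition 2: Retrieval in $K$ steps**
>
> The load $\alpha$ is *retrievable in $K$ steps* if for each $d$ there are a metric $G$ and a $G$-admissible $T$, both measurable functions of the patterns, such that
> $$\|T^K(x)-\xi_\mu\|_G\to0\quad\text{in probability as }d\to\infty .$$
> Here $\mu$ is uniform and $x$ is a query for $\xi_\mu$. We write $K^*(\alpha)$ for the least such $K\ge1$.

**What a score can do without an energy.** We measure how far a query can move before a score stops recognising it.

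> **Definition 3: Margin**
>
> A corruption has *margin* $\ell\in(0,1]$ at load $\alpha$ if there are $\Lambda>0$ and a bounded continuous $\phi(u,v)$, $\Lambda$-Lipschitz in $v$, with
> $$\mathbb E\,e^{\phi(U,v)}\le1\ \text{ for all }v,\qquad \mathbb E\,\phi(U,V)>\alpha+\Lambda\ell .$$

The associated score is $\Phi(\xi,x)=\sum_i\phi(\sqrt d\,\xi_i,\sqrt d\,x_i)$. It is $\Lambda d$-Lipschitz in $x$. For a pattern $\xi'$ independent of $x$, Markov's inequality gives

$$\mathbb P\big(\Phi(\xi',x)\ge \theta d\mid x\big)\le e^{-\theta d}.\tag{1}$$

> **Lemma 1: Below the Shannon limit, one unconstrained step suffices**
>
> (i) If the corruption has a margin at load $\alpha$, the pattern that maximises $\Phi(\cdot,x)$ is the right one with probability tending to one.
>
> (ii) There is a margin at every load below the mutual information $I(U;V)$.
>
> (iii) A mask has margin $e^{-(\alpha+4)/(1-\rho)}$ whenever $\alpha\le(1-\rho)\log(1/\tau)-4$.

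Parts (i) and (ii) are standard threshold decoding (Feinstein, 1954). Above $I(U;V)$, Fano's inequality prevents any rule from identifying the pattern reliably. A mask has $I(U;V)\le(1-\rho)\log(1/\tau)$, so (iii) reaches within four nats of this limit. At $\tau=0$ it covers all loads.

## 3 WHAT AN ENERGY FORBIDS

### 3.1 $K$ STEPS ARE AN OPTIMAL TRANSPORT UP TO A FACTOR $K$

> **Lemma 2: Reassigning the end points saves at most a factor $K$**
>
> Let $T$ be $G$-admissible and put $f(v)=\sup_y\{E(y)-\frac12\|y-v\|_G^2\}$. Then $f$ is finite on the range of $T$, and for all $x,v$ and $K\ge1$,
> $$E(x)-f(T^Kx)\ge\frac1{2K}\|x-T^Kx\|_G^2,\qquad E(x)-f(v)\le\frac12\|x-v\|_G^2.\tag{2}$$
> Hence, for finitely many points $x_\mu$ with $y_\mu=T^Kx_\mu$ and any doubly stochastic matrix $\pi$,
> $$\sum_\mu\|x_\mu-y_\mu\|_G^2\le K\sum_{\mu,\nu}\pi_{\mu\nu}\|x_\mu-y_\nu\|_G^2.\tag{3}$$

*Proof.* The second inequality in (2) is the definition of $f$. The function inside the supremum equals $v^\top Gy-h(y)-\frac12\|v\|_G^2$. For $v=Tx$ it is largest at $y=x$, because $Gv\in\partial h(x)$. Thus $E(x)=f(Tx)+\frac12\|x-Tx\|_G^2$. Also $f\ge E$. Iterating gives
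$$E(x)-f(T^Kx)\ge\frac12\sum_{k=1}^K\|T^kx-T^{k-1}x\|_G^2,$$
and the Cauchy–Schwarz inequality gives the first inequality in (2). Finally, $\sum_\mu[E(x_\mu)-f(y_\mu)]=\sum_{\mu,\nu}\pi_{\mu\nu}[E(x_\mu)-f(y_\nu)]$, which yields (3). □

A nearby wrong pattern caps the energy of the query. A small energy drop can pay for a long journey only if the journey is cut into many short steps.

### 3.2 THE LOWER BOUND

Put
$$R=\sigma e^{\alpha},\qquad r_\alpha^2=2-2\sqrt{1-e^{-2\alpha}}.$$

> **Theorem 1: Every admissible map needs about $R^2$ steps**
>
> For every corruption and every load:
>
> (i) $K^*(\alpha)\ge\sigma^2/r_\alpha^2\ge R^2-2$.
>
> (ii) If $K<\sigma^2/r_\alpha^2$, there is an $\varepsilon>0$ such that $\mathbb P(\|T^Kx-\xi_\mu\|\le\varepsilon)\to0$ for every sequence of $\mathbf I$-admissible maps, even maps that depend on the patterns.

*Proof sketch.* Draw one query per pattern. Retrieval moves each query a distance $\sigma$. However, the queries and the patterns are two samples of one Gaussian law, and they can be matched at distance $r_\alpha$ by ignoring which query came from which pattern. One such matching works in all metrics at once. Equation (3) then gives $\sigma^2\le Kr_\alpha^2$. Appendix A has the full proof.

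For one step the bound is exact.

> **Corollary 1: In one step nothing beats the dot product with offsets**
>
> Let $\gamma=\mathbb E\,UV\in(0,1)$ and $\alpha_1=-\frac12\log(1-\gamma^2)$. No load above $\alpha_1$ is retrievable in one step. Every load below $\alpha_1$ is retrieved in one step by the $\mathbf I$-admissible map that returns the pattern maximising $\xi_\nu^\top x-\frac\gamma2\|\xi_\nu\|^2$.

This score lies on the half-flat of Anonymous (2027, Theorem 1). The gradient readout admits many more scores, but none of them raises the one-step capacity.

## 4 AN ENERGY THAT MEETS THE BOUND

> **Theorem 2: About $R^2$ steps suffice**
>
> There is an absolute constant $C$ such that, if a corruption has margin $\ell$ at load $\alpha$, then
> $$K^*(\alpha)\le R^2+C\,(1+R)^{3/2}\log\frac{2+R}{\ell}.$$
> The map is $\mathbf I$-admissible. With probability tending to one, it lands exactly on the right pattern and stays there.

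*Proof sketch.* Each pattern receives routes of waypoints that lead from its typical queries down to the pattern. The energy is a minimum of parabolas centred at the waypoints. The difficulty is that a lower waypoint of another pattern may capture the orbit. Three devices prevent this.

- Before the long journey, a route rounds the displacement $x-\xi$ to coarser and coarser grids. Routes merge, and the waypoints become too sparse to capture an orbit a few levels above them.
- Two coordinates travel once around a small circle during the descent. This clock separates levels that are far apart on the circle, and it costs little energy.
- The clock cannot separate the start from the end. There we keep the total energy drop just below $\frac12e^{-2\alpha}$. This takes about $R^2$ steps, and it is the only constraint that matters to leading order.

Appendix B has the full proof.

With Lemma 1(ii), the theorem shows that $K^*(\alpha)$ is finite for every $\alpha<I(U;V)$. Admissibility therefore loses no capacity when enough steps are allowed. For masks, Theorems 1 and 2 and Lemma 1(iii) determine how many.

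> **Corollary 2: The price of an energy for masked queries**
>
> For a mask and $1\le\alpha\le(1-\rho)\log(1/\tau)-4$,
> $$K^*(\alpha)=\sigma^2e^{2\alpha}\big(1+O_\rho(\alpha e^{-\alpha/2})\big).$$
> In particular, at $\tau=0$ the supremum of the loads retrievable in $K$ steps is $\frac12\log\frac K{2\rho}+o(1)$ as $K\to\infty$.

Each doubling of the number of steps thus buys, in the limit, half a bit per coordinate.

## 5 WHERE THE ORDER-STATISTIC MAP STANDS

For a non-increasing gate $c\in[0,1]^d$, let $D(w)=\min_\pi\sum_ic_{\pi(i)}w_i^2$, the minimum being over permutations. The largest weights go to the smallest $|w_i|$, and $-D(x-\xi)$ is the order-statistic score. At zero temperature, the map of Anonymous (2027, Theorem 2) is
$$T_c(x)_i=x_i+c_{\pi(i)}(\xi_{\nu,i}-x_i),$$
where $(\nu,\pi)$ attains $\min_\nu D(x-\xi_\nu)$ and ties follow a fixed order. We absorb their step factor $\beta/\kappa$ into $c$. The map is $\mathbf I$-admissible with energy $E=\frac12\min_\nu D(\cdot-\xi_\nu)$, because $\frac12\|x\|^2-E$ is a maximum of convex quadratics.

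This map approaches a pattern only geometrically, so we ask it merely to halve the distance.

> **Proposition 1: No gate attains the optimal exponent**
>
> Take a mask with $\tau=0$ and let $0<\varepsilon<\rho$. There is a constant $c_{\rho,\varepsilon}>0$ such that, if
> $$K<c_{\rho,\varepsilon}\,e^{2\alpha/(1-\rho+\varepsilon)},$$
> then $\mathbb P(\|T_c^Kx-\xi_\mu\|\le\sigma/2)\to0$ for every sequence of gates chosen independently of the patterns.

*Proof sketch.* The right pattern can win only if the gate is very small on the ranks of the masked coordinates. Such a gate gives some wrong pattern a score close to zero. The query then starts with too little energy to travel.

At mask $0.7$, the number of steps is therefore at least the optimum raised to the power $10/3-o(1)$.

## 6 SCOPE AND OPEN QUESTIONS

We count applications of the map and not arithmetic. The energy of Theorem 2 has exponentially many waypoints per pattern, and its constant $C$ is large. It establishes the limit and is not a practical layer. All results take $d\to\infty$ first, concern a typical pattern, and assume that the corruption preserves the Gaussian law. Definition 2 also asks the map itself to arrive. The experiments of Anonymous (2027) instead assign the output to its nearest pattern, so our bounds do not predict their step counts.

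Theorem 1 sets a floor for every constant preconditioner. It extends to the Fenchel–Young steps $\nabla\Psi(Tx)\in\partial h(x)$ of Santos et al. (2025) when $G\preceq\nabla^2\Psi\preceq\chi G$. Indeed, run the proof of Lemma 2 with $E=\Psi-h$ and with the Bregman divergence of $\Psi$ in place of $\frac12\|\cdot\|_G^2$. The second bound in (2) gains a factor $\chi$, and the conclusion becomes $\chi K\ge\sigma^2/r_\alpha^2$.

We leave two questions open. One is whether the dependence on $\ell$ in Theorem 2 is necessary near the Shannon limit. The other is whether a score as cheap as a sort can reach the exponent $2/d$.

## A PROOFS FOR SECTIONS 2 AND 3

Limits are taken as $d\to\infty$, and limits of random quantities are in probability. "With high probability" means with probability tending to one.

### A.1 Proof of Lemma 1

*Part (i).* By the law of large numbers, the right pattern scores above $(\alpha+\Lambda\ell)d$ with high probability. By (1), the probability that another pattern does so is at most $Me^{-(\alpha+\Lambda\ell)d}\to0$.

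*Part (ii).* Let $U'$ be a standard normal variable independent of $V$. The Donsker–Varadhan formula states that $I(U;V)$ is the supremum of $\mathbb E\,\psi(U,V)-\log\mathbb E\,e^{\psi(U',V)}$ over bounded continuous $\psi$. By bounded pointwise approximation, bounded Lipschitz $\psi$ suffice. Choose one whose value exceeds $\alpha$, and set
$$\phi(u,v)=\psi(u,v)-\log\mathbb E\,e^{\psi(U',v)}.$$
This function is bounded and Lipschitz, and $\mathbb E\,e^{\phi(U,v)}=1$. Jensen's inequality gives $\mathbb E\,\phi(U,V)>\alpha$. Any small enough $\ell$ is then a margin.

*Part (iii).* Put $\Lambda=1/\ell=e^{(\alpha+4)/(1-\rho)}$, so that $\Lambda\tau\le1$. Let
$$\phi(u,v)=\log\Big(\frac12+\frac\Lambda4e^{-\Lambda|u-v|}\Big).$$
It is bounded and $\Lambda$-Lipschitz in $v$. The normal density is below one, so $\mathbb E\,e^{\phi(U,v)}\le1$. On masked coordinates we use $\phi\ge-\log2$. On the others we use $\phi\ge\log(\Lambda/4)-\Lambda|u-v|$, and there $|U-V|$ has mean at most $\sqrt2\,\tau$. Hence
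$$\mathbb E\,\phi(U,V)\ge(1-\rho)\log\Lambda-\log4-\sqrt2>\alpha+1.\qquad\square$$

### A.2 Proof of Theorem 1

Draw an independent query $x_\mu$ for every pattern, and put $y_\mu=T^Kx_\mu$. The pairs $(\xi_\mu,x_\mu)$ are independent, and each $x_\mu$ has law $P:=N(0,\mathbf I/d)$.

*Step 1: a kernel for the matching.* Fix $b>r_\alpha$. Choose $t\in(0,1)$ and $\alpha'$ with
$$2-2t<b^2,\qquad-\tfrac12\log(1-t^2)<\alpha'<\alpha.$$
Let $P_t$ be the jointly Gaussian coupling of $P$ with itself that has correlation $t$ in each coordinate. Let $L$ be its density with respect to $P\otimes P$, and set
$$\tilde L(x,\xi)=L(x,\xi)\,\mathbf 1\{L(x,\xi)\le e^{\alpha'd},\ \|x-\xi\|\le b\}.$$
Under $P_t$ we have $d^{-1}\log L\to-\frac12\log(1-t^2)$ and $\|x-\xi\|^2\to2-2t$. So $\tilde L$ has total integral tending to one. Its integral in either variable alone is at most one.

Put $w_{\mu\nu}=\tilde L(x_\mu,\xi_\nu)/M$ for $\mu\ne\nu$, and $w_{\mu\mu}=0$. Given $x_\mu$, the sum of row $\mu$ has mean at most one and variance at most $e^{\alpha'd}/M$. Its overall mean tends to one. Each row sum therefore tends to one in $L^1$. The same argument applies to the columns.

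*Step 2: averages that hold in all metrics.* Uniformly over positive-definite $G$ of trace $d$,
$$\frac1M\sum_\mu\|x_\mu-\xi_\mu\|_G^2\to\sigma^2,\qquad\frac1M\sum_\mu\big(\|x_\mu\|_G^4+\|\xi_\mu\|_G^4\big)\le6+o(1),\tag{4}$$
$$\frac1M\sum_{\mu,\nu}w_{\mu\nu}\|x_\mu-\xi_\nu\|_G^2\le b^2+o(1).\tag{5}$$
For fixed $G$ the three expectations are $\sigma^2$, at most $6$, and at most $2-2t$. Each left side is a polynomial of degree at most two in the entries of $G$, and these entries are at most $d$ in size. It therefore suffices to show that each of the at most $d^4$ coefficients has exponentially small variance.

In (4) the coefficients are means of $M$ independent terms of bounded variance. In (5) a coefficient has the form $M^{-2}\sum_{\mu\ne\nu}Z_{\mu\nu}$ with $\mathbb EZ_{\mu\nu}^2\le b^4e^{\alpha'd}$. Terms with disjoint indices are independent, and at most $4M^3$ pairs of terms share an index. The variance is thus at most $4b^4e^{\alpha'd}/M$.

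*Step 3: an exact matching on the successes.* Suppose that $\alpha$ is retrievable in $K$ steps. For some $\varepsilon_d\to0$, the set $\mathcal I=\{\mu:\|y_\mu-\xi_\mu\|_G\le\varepsilon_d\}$ satisfies $|\mathcal I|/M\to1$.

Scale down each row of $w$ whose sum exceeds one so that it sums to one. Then do the same for the columns, and delete all rows and columns outside $\mathcal I$. By Step 1, the resulting matrix $w'\le w$ has total mass $M-o(M)$. Its row and column sums on $\mathcal I$ fall short of one by amounts $a_\mu,a'_\nu\in[0,1]$ with a common total $A=o(M)$. The matrix
$$\pi_{\mu\nu}=w'_{\mu\nu}+a_\mu a'_\nu/A$$
is doubly stochastic on $\mathcal I$, the second term being omitted if $A=0$. The cost of that term, divided by $M$, is at most
$$\frac2M\sum_\mu a_\mu\|x_\mu\|_G^2+\frac2M\sum_\nu a'_\nu\|\xi_\nu\|_G^2=O\big(\sqrt{A/M}\big)\to0,$$
by the Cauchy–Schwarz inequality and (4). For the same reason, the first average in (4) keeps its limit when restricted to $\mathcal I$.

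*Step 4: part (i).* Apply (3) on $\mathcal I$, divide by $M$ and take square roots. Replacing each $y_\mu$ by $\xi_\mu$ changes each root mean square by at most $\varepsilon_d$. Steps 2 and 3 give $\sigma^2\le Kb^2$. Let $b\downarrow r_\alpha$. Finally,
$$\frac{\sigma^2}{r_\alpha^2}=\frac{R^2}2\Big(1+\sqrt{1-e^{-2\alpha}}\Big)\ge R^2-\frac{\sigma^2}2\ge R^2-2.$$

*Step 5: any two large sets contain a close pair.* Fix $\varepsilon,\lambda>0$. We claim that, with high probability, all disjoint sets $\mathcal A,\mathcal B$ of at least $\lambda M$ indices contain $\mu\in\mathcal A$ and $\nu\in\mathcal B$ with $\|x_\mu-\xi_\nu\|\le b+\varepsilon$.

Let $p(x)=M^{-1}\sum_\nu\tilde L(x,\xi_\nu)$. The calculation of Step 1 gives $\|p-1\|_{L^1(P)}\to0$. Let $N_{\mathcal B}$ be the union of the closed balls of radius $b$ around the patterns in $\mathcal B$. The terms of $p$ with $\nu\in\mathcal B$ vanish outside $N_{\mathcal B}$, so the integral of $p$ over the complement is at most $1-\lambda$. Hence, with high probability, $P(N_{\mathcal B})\ge\lambda/2$ for all $\mathcal B$ at once.

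By Gaussian concentration, the $\varepsilon$-neighbourhood of a set of measure at least $\lambda/2$ has measure at least $1-e^{-\varepsilon^2d/4}$ for large $d$. For fixed disjoint $\mathcal A$ and $\mathcal B$, the queries in $\mathcal A$ are independent of $N_{\mathcal B}$. The probability that $P(N_{\mathcal B})\ge\lambda/2$ and that all of them miss its $\varepsilon$-neighbourhood is at most $e^{-\varepsilon^2d\lambda M/4}$. A union bound over at most $3^M$ pairs proves the claim.

*Step 6: part (ii).* Choose $b>r_\alpha$ and $\varepsilon>0$ with $\sqrt K(b+2\varepsilon)<\sigma-2\varepsilon$. Suppose that at least $3\lambda M$ indices satisfy both $\|y_\mu-\xi_\mu\|\le\varepsilon$ and $\|x_\mu-\xi_\mu\|\ge\sigma-\varepsilon$. Sort them by $f(y_\mu)$, and let $\mathcal A$ be the upper half and $\mathcal B$ the lower half. For the pair from Step 5, equation (2) gives
$$\frac{(\sigma-2\varepsilon)^2}{2K}\le E(x_\mu)-f(y_\mu)\le E(x_\mu)-f(y_\nu)\le\frac{(b+2\varepsilon)^2}2,$$
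a contradiction. Only $o(M)$ indices have $\|x_\mu-\xi_\mu\|<\sigma-\varepsilon$, and $\lambda$ is arbitrary. The fraction of successes therefore tends to zero. □

### A.3 Proof of Corollary 1

Since $\sigma^2=2-2\gamma$, the inequality $\sigma^2\le r_\alpha^2$ is equivalent to $\alpha\le\alpha_1$. Theorem 1 gives the first claim. For the second, take
$$\phi(u,v)=\alpha_1-\frac{(v-\gamma u)^2}{2(1-\gamma^2)}+\frac{v^2}2.$$
Then $\mathbb E\,e^{\phi(U,v)}=1$ and $\mathbb E\,\phi(U,V)=\alpha_1>\alpha$. The proof of Lemma 1(i) applies with any threshold between $\alpha$ and $\alpha_1$. Maximising this score over the patterns is the same as maximising $\xi_\nu^\top x-\frac\gamma2\|\xi_\nu\|^2$. The maximising pattern is a subgradient of the convex maximum, so the map is $\mathbf I$-admissible. □

## B PROOFS FOR SECTIONS 4 AND 5

### B.1 Proof of Theorem 2

*Step 1: parameters.* If $R<4\cdot10^6$, replace it by that value, which only changes $C$. Put
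$$r=\frac\sigma R,\qquad\eta=\frac{20}{\sqrt R},\qquad m=\lceil(1+20\eta)\eta R^2\rceil,\qquad N=\Big\lceil\frac{(1+\eta)m}\eta\Big\rceil,\qquad J=\Big\lceil\log_2\frac R\ell\Big\rceil.$$
Then $\eta\le1/100$, $r=\eta^2\sigma/400$ and $M\le2r^{-d}$. Define the meshes $q_i=2^{i-J}\eta\sigma$ for $0\le i\le J$. The finest satisfies $q_0\le\eta r\ell$. The number of steps is
$$K=1+Jm+N+m=R^2+O(JR^{3/2}),$$
as the theorem requires.

Each step $k$ has a length budget $\delta_k$. The first is $\delta_1=q_0$. Next come $J$ stages of $m$ steps, with $\delta_k=q_i/m$ in stage $i$. The last $N+m$ steps have $\delta_k=\delta:=\eta\sigma/m$. Thus $\delta_2\le\dots\le\delta_K$. Also $\sum_{k\ge2}\delta_k\le(1+5\eta)\sigma$ and $\delta\sigma\le r^2/(1+20\eta)$.

For $0\le k\le K$, define the times and the heights
$$t_k=\sum_{i\le k}\delta_i,\qquad f_k=\frac{1+2\eta^2}2\sum_{i>k}\delta_i^2.$$
The total drop satisfies
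$$2f_0\le r^2(1+2\eta^2)\Big(\eta^2+\frac{1+5\eta}{1+20\eta}\Big)\le r^2e^{-12\eta}.\tag{6}$$
None of these parameters depends on $d$.

*Step 2: routes.* Let $n=d-2$ and write $x=(\bar x,\hat x)\in\mathbb R^n\times\mathbb R^2$. From here on, $\Phi$ sums over the first $n$ coordinates only. Its Lipschitz bound and (1) still hold.

Let $Q_i$ round each coordinate towards zero to a multiple of $q_i/\sqrt d$. Then
$$\|Q_iz\|\le\|z\|,\qquad\|z-Q_iz\|\le q_i,\qquad Q_iQ_{i-1}=Q_i.$$
Let $\mathcal Z$ be the finite set of $z\in\mathbb R^n$ with $Q_0z=z$ and $\|z\|\le(1+\eta)\sigma$. Each $z\in\mathcal Z$ has a route $w_1(z),\dots,w_K(z)$, defined as follows. It starts at $w_1(z)=z$. In stage $i$ it goes from $Q_{i-1}z$ to $Q_iz$ in $m$ equal steps. It then goes from $Q_Jz$ to $0$ in $N$ equal steps, and it rests at $0$ for the last $m$ steps. Hence $\|w_k(z)-w_{k-1}(z)\|\le\delta_k$.

For $k\ge2$, the point $w_k(z)$ is determined by the rounding of $z$ at mesh $q=m\delta_k/2$. The cubes of side $q/\sqrt d$ centred at the possible roundings have disjoint interiors and lie in the ball of radius $2.5\sigma$. A ball of radius $b$ in $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}b^n$. For large $d$ this gives
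$$|w_k(\mathcal Z)|\le\Big(\frac{11\sigma}q\Big)^n=\Big(\frac{22\sigma}{m\delta_k}\Big)^n\qquad(k\ge2).\tag{7}$$
The same volume bound, with $(d/n)^{n/2}\le e$, shows that for every $u\in\mathbb R^n$ and $b>0$,
$$\mathbb P(\|\bar\xi-u\|\le b)\le b^n\exp\Big(\frac d2\big[1-(\|u\|-b)_+^2\big]\Big).\tag{8}$$

*Step 3: the clock and the map.* Take a circle through the origin of $\mathbb R^2$ with circumference $\eta t_K$. Let $o_k$ be its point at arc length $\eta t_k$ from the origin, so that $o_0=o_K=0$. Put $\varepsilon_d=d^{-1/4}$.

Call $z\in\mathcal Z$ an *anchor* of the pattern $\xi$ if
$$\|\hat\xi\|\le\varepsilon_d,\qquad\|\bar\xi+z\|\ge1-\eta,\qquad\Phi(\bar\xi,\bar\xi+z)\ge(\alpha+\Lambda\ell/2)\,d.$$
For every pattern $\xi_\nu$, every anchor $z$ of it and every $1\le k\le K$, create the *waypoint of level $k$*
$$v=\big(\bar\xi_\nu+w_k(z),\ \hat\xi_\nu+o_k\big).$$
The waypoints of level $K$ are the patterns themselves. Define
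$$E(y)=\min_{(\nu,z,k)}\Big\{f_k+\frac12\|y-v\|^2\Big\},$$
and let $T(y)$ be a minimising waypoint, with ties broken by a fixed order on the labels. The function $\frac12\|y\|^2-E(y)$ is a maximum of affine functions with slopes $v$. Hence $T$ is $\mathbf I$-admissible. If there are no waypoints, let $T$ be the identity.

*Step 4: the orbit when only the right pattern is stored.* Let $x$ be a query for $\xi=\xi_\mu$, and give it level $0$. By the law of large numbers,
$$\|\bar x-\bar\xi\|\to\sigma,\qquad\|\bar x\|\to1,\qquad\Phi(\bar\xi,\bar x)/d\to\mathbb E\,\phi(U,V).$$
Rounding $\bar x-\bar\xi$ by $Q_0$ moves it by at most $q_0<\min(\eta,\ell/2)$. So with high probability $Q_0(\bar x-\bar\xi)$ is an anchor of $\xi$, $\|\bar x\|\ge1-\eta$ and $\|\hat x\|\le\varepsilon_d$. Fix such a pair $(\xi,x)$, and run the map with the waypoints of $\xi$ alone. We call the result the *isolated orbit*.

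Let $y$ be a state of this orbit with level $j<K$. It has a successor $v$ of level $j+1$ on its route. For $y=x$ we use the route of the anchor just found. For large $d$,
$$\|y-v\|^2\le\delta_{j+1}^2+(\eta\delta_{j+1}+2\varepsilon_d)^2<2(f_j-f_{j+1}).$$
The minimum at $y$ is therefore below $f_j$, and the chosen waypoint has level above $j$. The isolated orbit thus reaches $\xi$ within $K$ steps. Moreover, the full map fixes $\xi$, because at $\xi$ the value $0$ is attained and forces $v=\xi$.

*Step 5: what a capture requires.* The full orbit follows the isolated one unless, at a state $y$ of level $j<K$, some waypoint $v$ of another pattern $\xi_\nu$ has value below $f_j$. If $v$ has level $k$, this means
$$k>j,\qquad\|y-v\|^2<2(f_j-f_k).\tag{9}$$
A chord is at least $2/\pi$ times the shorter arc. The points $\hat y$ and $\hat v$ lie within $\varepsilon_d$ of $o_j$ and $o_k$. For large $d$, therefore,
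$$\|y-v\|\ge\frac\eta2\min\{t_k-t_j,\ t_K-t_k+t_j\}.\tag{10}$$
The isolated orbit is independent of $\xi_\nu$, and there are at most $K^2$ choices of a state $y$ and a level $k$. It suffices to show, for each choice, that $\xi_\nu$ has a waypoint satisfying (9) with probability $o(1/M)$, uniformly in the fixed pair $(\xi,x)$.

*Step 6: captures across the origin of the clock.* Suppose that the minimum in (10) is $t_K-t_k+t_j$. By (6), (9) and (10),
$$t_K-t_k+t_j\le2r/\eta=\eta\sigma/200.$$
The final rest lasts for time $m\delta=\eta\sigma$, so $w_k=0$ and $\bar v=\bar\xi_\nu$. Also $t_j\le\eta$, so $\|\bar y\|\ge1-\eta-t_j\ge1-2\eta$. Apply (8) with $b=re^{-6\eta}\le\eta$. The probability is at most
$$(re^{-6\eta})^n\,e^{3\eta d}=O(r^de^{-3\eta d})=o(1/M).$$

*Step 7: captures by a nearby level.* Suppose that the minimum in (10) is $t_k-t_j$, and let $\delta_*=\max_{j<i\le k}\delta_i$. Then
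$$\frac{\eta^2}4(t_k-t_j)^2\le\|y-v\|^2<2\delta_*(t_k-t_j).$$
It follows that
$$t_k-t_j\le8\delta_*/\eta^2,\qquad\|y-v\|\le4\delta_*/\eta.$$
The budgets are non-decreasing from the second one on, so one of two cases holds.

In the first case, $k\ge2$ and $\delta_*=\delta_k$. Then $\bar\xi_\nu$ lies within $4\delta_k/\eta$ of the set $\bar y-w_k(\mathcal Z)$. By (7), (8) and $m\eta\ge400R$, this has probability at most
$$e^{d/2}\Big(\frac{88\sigma}{m\eta}\Big)^n\le e^{d/2}(0.22\,r)^n=o(1/M).$$

In the second case, $j=0$ and $\delta_*=q_0$. Let $z$ be the anchor of $\xi_\nu$ that produces $v$. Then
$$\|\bar x-\bar\xi_\nu-z\|\le\|x-v\|+t_k\le12q_0/\eta^2\le\ell/4.$$
The anchor condition and the Lipschitz bound give $\Phi(\bar\xi_\nu,\bar x)\ge(\alpha+\Lambda\ell/4)d$. By (1), this has probability $o(1/M)$. □

### B.2 Proof of Proposition 1

Let $x$ be a query for $\xi=\xi_\mu$, and put
$$D_0=\min_{\nu\ne\mu}D(x-\xi_\nu),\qquad l=\lceil(1-\rho+\varepsilon)d\rceil,\qquad b=\frac{\varepsilon^{3/2}}4,\qquad a=\Big(\frac{5e^{-\alpha}}b\Big)^{1/(1-\rho+\varepsilon)}.$$
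Call $\|T_c^Kx-\xi\|\le\sigma/2$ a success. We show that, outside an event of vanishing probability, success implies $K\ge\sigma^2/(10a^2)$. This is the stated bound. It is trivial if $a>1$, so assume $a\le1$.

*Step 1: travel needs energy.* We have $E\ge0$, $E(x)\le D_0/2$ and $\|x-\xi\|\to\sigma$. Since $f\ge E$, equation (2) shows that success implies
$$D_0\ge\frac{\|x-T_c^Kx\|^2}K\ge\frac{\sigma^2}{5K}.$$

*Step 2: the right pattern must win once.* Let $y_0=x,y_1,\dots,y_K$ be the orbit with $\xi$ removed from the memory. Given $x$, the masked set and the other patterns, this orbit is fixed, and the masked coordinates of $\xi$ are independent $N(0,1/d)$.

Two facts therefore hold with high probability for all $k\le K$. First, $\|y_k-\xi\|^2\ge\rho-o(1)>\sigma^2/4$, because a non-central chi-square variable stochastically dominates the central one. Second, at most $(1-\rho+\varepsilon/2)d$ coordinates of $y_k-\xi$ are smaller than $\varepsilon/(2\sqrt d)$ in size, because each masked coordinate is that small with probability below $0.4\varepsilon$.

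By the second fact, at least $\varepsilon d/2$ of the first $l$ ranks carry a squared difference of at least $\varepsilon^2/(4d)$. Thus $D(y_k-\xi)\ge c_l\varepsilon^3/8$. By the first fact, a successful orbit must leave $y_0,\dots,y_K$, so $\xi$ wins at some $y_k$. The energy of the reduced memory does not increase along these points. Hence success implies
$$c_l\varepsilon^3/8\le D(y_k-\xi)\le\min_{\nu\ne\mu}D(y_k-\xi_\nu)\le D_0.$$

*Step 3: a wrong pattern scores well.* Consider the box around $x$ with half-widths $a/\sqrt d$ in the first $l$ coordinates and $b/\sqrt d$ in the others. For the standard normal density $\varphi$ and $0<s\le1$,
$$\int_{v-s}^{v+s}\varphi=\varphi(v)\int_{-s}^se^{-u^2/2}\cosh(uv)\,du\ge2s\,e^{-1/2}\varphi(v).$$
We have $\|x\|\to1$ and $2/(e\sqrt{2\pi})>1/4$. So, with high probability over $x$, each other pattern falls in the box with probability at least
$$a^lb^d4^{-d}\ge a\,(5/4)^de^{-\alpha d}.$$
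With high probability one of them does. The identity permutation in the definition of $D$ then gives $D_0\le a^2+c_lb^2$.

*Step 4: conclusion.* On success, Step 2 gives $c_lb^2\le8b^2D_0/\varepsilon^3=D_0/2$. Step 3 then gives $D_0\le2a^2$, and Step 1 gives $K\ge\sigma^2/(10a^2)$. □

## C RELATED WORK

**Capacity and retrieval time.** Lucibello & Mézard (2024) are closest to our setting. They compute the one-step basins of the log-sum-exp energy at exponential load, and they conjecture that further steps do not enlarge them. Our results optimise over all admissible maps and do not decide that conjecture. Ramsauer et al. (2021) prove one-step retrieval near well-separated patterns, and Hu et al. (2024) optimise the storage capacity of kernelised networks. Komlós & Paturi (1988) and Gaikwad (2026) bound convergence times for given binary networks. We know of no earlier trade-off between load and steps that holds over all energies. The rate $\alpha_1$ is the Gaussian rate of nearest-neighbour decoding, whose insensitivity to the law of the noise goes back to Lapidoth (1996). The new part of Corollary 1 is the converse over all convex potentials and metrics.

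**Proximal maps and transport.** The function $f$ in Lemma 2 writes the energy as an envelope in the sense of Moreau (1965). Gribonval & Nikolova (2020) identify subgradient selections of convex functions with proximal maps of possibly non-convex penalties. The case $K=1$ of (3) is cyclical monotonicity (Rockafellar, 1966), which underlies quadratic optimal transport (Brenier, 1991). The truncated likelihood ratio in Appendix A.2 is the usual device for the soft covering lemma of Wyner (1975).

**The construction.** Rounding through dyadic grids follows the idea of chaining (Dudley, 1967). Dupont et al. (2019) use additional coordinates to keep trajectories apart. Our clock borrows that idea but takes two of the existing coordinates. What is new is the combination of these devices into one energy whose descent time matches the lower bound.
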